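\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Gaussian HMC without Comparison Geometry]{Curvature and Concentration of Gaussian Hamiltonian Monte Carlo without Comparison Geometry}
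\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the curvature and concentration bounds of Holmes, Rubinstein-Salzedo, and Seiler for Hamiltonian Monte Carlo (HMC) with a Gaussian target. The coarse Ricci curvature in the Jacobi metric is estimated by moving a whole path with a single momentum and computing two moments of the change in potential energy. No sectional curvatures, spheres, or comparison theorems are needed. The constant improves from $1/3$ to nearly $1/2$, the exceptional set becomes exponentially small, and the concentration inequality loses its exceptional term. As in the original argument, the bound by the trace of the precision matrix concerns typical directions. We show that it can fail in other directions, and that the concentration rate must in general use the smallest eigenvalue instead.
\end{abstract}

\maketitle

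\section{Introduction} \label{sec:intro}

A Monte Carlo estimate of an integral is of limited use until we know how far off it may be. Given a probability distribution $\pi$ on $\RR^d$, a Lipschitz function $f$, and a Markov chain $x_0,x_1,\ldots$ that preserves $\pi$, we would like to compare
\[
I=\int f\,d\pi \qquad\text{with}\qquad \widehat I=\frac1T\sum_{k=T_0+1}^{T_0+T}f(x_k).
\]
Holmes, Rubinstein-Salzedo, and Seiler \cite{HRS14}, extending \cite{SRH14}, studied this problem for HMC by means of curvature. Their setting, which we keep throughout, is as follows. The target is $\pi=\mcN(0,\Lambda^{-1})$, the eigenvalues of $\Lambda$ lie in a fixed interval $[1/C,C]$, the dimension $d$ is large, and each step follows the exact Hamiltonian flow for time $d^{-1/2}$. We write $\lambda$ for the smallest eigenvalue of $\Lambda$ and assume $d\ge C$. The positive constants $c,c_0,c_1,K$, and those implied by $O(\cdot)$, depend only on $C$.

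The main theorem of \cite{HRS14} (Theorem 7.9 there) says that, once exceptional events of probability $O(e^{-c\sqrt d})$ are discarded, the coarse Ricci curvature in the Jacobi metric satisfies
\begin{equation} \label{eq:oldcurv}
\kappa\ge\frac{\Tr(\Lambda)}{3d^2}+O(d^{-2}).
\end{equation}
The argument considers two nearby points. Its exceptional events, which come from Lemma 7.1 there, refer to a position drawn from $\pi$ and a uniformly random direction, as well as to the momentum. The resulting error bound (Corollary 7.13 there) is
\begin{equation} \label{eq:oldconc}
\PP_x\big(|\widehat I-\EE_x\widehat I|\ge r\|f\|_{\Lip}\big)\le 2e^{-r^2/(16\mcV^2(\kappa,T))}+O\big(Te^{-c\sqrt d}\big)
\end{equation}
for $r$ below a threshold. The notation is recalled in \S\ref{sec:curv} and \S\ref{sec:conc}.

\subsection{Main Contribution}
We prove both statements directly, in stronger forms.

Theorem~\ref{thm:curv} gives \eqref{eq:oldcurv} with no error term, with any constant below $1/2$ in place of $1/3$, and with exceptional probability $O(e^{-cd})$. The two points may be as far apart as $c\sqrt d$. The proof in \cite{HRS14} uses a formula for the sectional curvature of the Jacobi metric, a stability estimate along trajectories, a transport plan on the sphere, and the Rauch comparison theorem. Lemma~\ref{lem:path}, which rests on the inequality $1+Y\le(1+Y/2)^2$, replaces all four.

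Theorem~\ref{thm:conc} and Corollary~\ref{cor:conc} give \eqref{eq:oldconc} for every $r>0$, with $2$ in place of $16$ and no exceptional term. The only probabilistic tool in either half is the concentration of Lipschitz functions of a Gaussian vector, and we include its proof.

Two literal readings of \cite{HRS14} are false, and we do not claim them. First, \eqref{eq:oldcurv} can fail if $\kappa$ is taken to be an infimum over \emph{all} directions, even at typical positions. The correct uniform bound, which we also prove, is asymptotic to $\lambda/(2d)$. Second, one cannot always substitute $\Tr(\Lambda)/(3d^2)$ for $\kappa$ in \eqref{eq:oldconc}, as is done in the display following Corollary 7.13 of \cite{HRS14}. We prove that display when $\Tr(\Lambda)/d\le3\sqrt2\,\lambda$, and we prove a version with the optimal exponent for every $\Lambda$. The conclusions of \cite{HRS14} about how $T$ scales with $d$ are unaffected.

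\subsection{Background}
HMC goes back to \cite{DKPR87}; see \cite{Neal11} for a survey. Coarse Ricci curvature was developed by Ollivier \cite{Oll09}, and \eqref{eq:oldconc} was obtained from a general theorem of Joulin and Ollivier \cite{JO10}.

Later work on contraction of HMC turned away from the Jacobi metric. Mangoubi and Smith \cite{MS17} and Chen and Vempala \cite{CV19} give two chains the same momentum and obtain Euclidean contraction for all strongly log-concave targets from differential inequalities. In our setting, \cite[Lemma 6]{CV19} yields curvature at least $\lambda/(8d)$. We use the same coupling, together with the familiar explicit solution for a Gaussian target, found for instance in \cite[\S3]{CV19}. Mangoubi and Smith \cite[\S5]{MS17} point out, as an obstacle to the geometric approach, that the Jacobi metric is not defined on the whole state space. We know of no other proof of \eqref{eq:oldcurv} in that metric. Our way of estimating the weighted length of the random image of a path is in the spirit of Steinsaltz's drift criterion for iterated random maps \cite{Ste99}.

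The concentration half streamlines known ideas. Once HMC is written as an autoregression, Theorem~\ref{thm:conc} can be deduced from the transportation inequalities of Djellout, Guillin, and Wu \cite[Corollary 2.6]{DGW04}. We follow instead Blower and Bolley \cite[\S4]{BB06}, who view an autoregressive trajectory as a Lipschitz image of its noise. What we believe to be new is the curvature proof in \S\ref{sec:curv} and the two corrections.

In \S\ref{sec:gauss} and \S\ref{sec:ham} we collect the facts we need about Gaussian vectors and about one step of HMC. The two main results are proved in \S\ref{sec:curv} and \S\ref{sec:conc}. The counterexamples are in \S\ref{sec:examples}, on which neither proof depends.

\section{Gaussian Vectors} \label{sec:gauss}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The following inequality is classical \cite{CIS76}. The proof is the covariance argument of \cite{BGH01}, written with the rotation of Maurey and Pisier \cite{Pis86}.

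\begin{lem} \label{lem:gauss}
If $g\sim\mcN(0,I_n)$ and $F:\RR^n\to\RR$ is $L$-Lipschitz, then for all $r>0$,
\[
\PP\big(|F(g)-\EE F(g)|\ge r\big)\le2e^{-r^2/(2L^2)}.
\]
\end{lem}

\begin{proof}
By mollifying and subtracting a constant, we may assume that $F$ is smooth and $\EE F(g)=0$. Let $p$ be an independent copy of $g$. Then $g_\alpha=g\cos\alpha+p\sin\alpha$ and $p_\alpha=p\cos\alpha-g\sin\alpha$ are independent standard Gaussian vectors, and $g=g_\alpha\cos\alpha-p_\alpha\sin\alpha$. For $s\ge0$, integration by parts in $p_\alpha$ gives
\[
\frac{d}{d\alpha}\EE\big[F(g_\alpha)e^{sF(g)}\big]
=\EE\big[\langle\nabla F(g_\alpha),p_\alpha\rangle e^{sF(g)}\big]
=-s\sin\alpha\;\EE\big[\langle\nabla F(g_\alpha),\nabla F(g)\rangle e^{sF(g)}\big].
\]
Integrating over a quarter turn shows that $m(s)=\EE e^{sF(g)}$ satisfies $m'(s)\le sL^2m(s)$. Hence $m(s)\le e^{s^2L^2/2}$. Apply Markov's inequality with $s=r/L^2$, and repeat for $-F$.
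\end{proof}

\begin{cor} \label{cor:norm}
For a matrix $M\ne0$ and $\eta\ge4\|M\|$,
\[
\PP\Big(\big|\|Mg\|-\sqrt{\Tr(M\tp M)}\big|>\eta\Big)\le2e^{-\eta^2/(8\|M\|^2)}.
\]
\end{cor}

\begin{proof}
The function $F(g)=\|Mg\|$ is $\|M\|$-Lipschitz, and integrating its tail bound gives $\Var F\le4\|M\|^2$. Thus $\EE F$ is within $2\|M\|\le\eta/2$ of $(\EE F^2)^{1/2}=\sqrt{\Tr(M\tp M)}$. Take $r=\eta/2$ in Lemma~\ref{lem:gauss}.
\end{proof}

\section{Hamiltonian Mechanics} \label{sec:ham}

The potential energy of $\pi$ is $V(q)=\frac12q\tp\Lambda q$. A step of HMC from $x$ draws a momentum $p\sim\mcN(0,I_d)$ and solves $q''=-\Lambda q$, with $q(0)=x$ and $q'(0)=p$, up to time $d^{-1/2}$. The step is therefore
\begin{equation} \label{eq:step}
x\longmapsto Ax+Bp,\qquad A=\cos\sqrt{\Lambda/d},\quad S=\sin\sqrt{\Lambda/d},\quad B=\Lambda^{-1/2}S.
\end{equation}
We write $P_x$ for the law of $Ax+Bp$. These matrices are symmetric, they commute, and $A^2+S^2=I_d$. The eigenvalues of $\sqrt{\Lambda/d}$ lie in $(0,1]$, where $\cos s$ and $(\sin s)/s$ decrease and $s^2-s^4/3\le\sin^2s\le s^2$. With $\theta=\sqrt{\lambda/d}$, we get
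\begin{equation} \label{eq:norms}
\|A\|=\cos\theta,\qquad\|B\|=\frac{\sin\theta}{\sqrt\lambda},\qquad\Big(1-\frac C{3d}\Big)\frac\Lambda d\preceq S^2\preceq\frac\Lambda d.
\end{equation}
In particular, $\tau=\Tr(S^2)$ lies between $2/(3C)$ and $C$, and so does $d\|Su\|^2$ for every unit vector $u$.

\begin{defn}
A point $q\in\RR^d$ is \emph{$\eta$-typical} if $\big|\|S\Lambda^{1/2}q\|-\sqrt\tau\big|\le\eta$.
\end{defn}

At such a point the potential energy has almost no drift.

\begin{lem} \label{lem:energy}
Let $q$ be $\eta$-typical, with $\eta\le1$, and let $D_q=2V(q)-2V(Aq+Bp)$. Then
\[
\|q\|=O(\sqrt d),\qquad\EE D_q=O(\eta),\qquad\EE D_q^2=O(1).
\]
\end{lem}

\begin{proof}
Put $z=\Lambda^{1/2}q$. Since $\|Sz\|=O(1)$, the first claim follows from \eqref{eq:norms}. Next,
\[
D_q=\|z\|^2-\|Az+Sp\|^2=\|Sz\|^2-\|Sp\|^2-2\langle ASz,p\rangle.
\]
This has mean $\|Sz\|^2-\tau=O(\eta)$ and variance $2\Tr(S^4)+4\|ASz\|^2=O(1)$.
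\end{proof}

\section{Curvature} \label{sec:curv}

Given a distance $\rho$, let $W_1(P_x,P_y)$ be the infimum of $\EE\rho(x',y')$ over all couplings of $x'\sim P_x$ and $y'\sim P_y$. The \emph{coarse Ricci curvature} is
\[
\kappa(x,y)=1-\frac{W_1(P_x,P_y)}{\rho(x,y)}.
\]
Two distances appear in \cite{HRS14}, and we treat both.

\begin{defn}
The \emph{Jacobi metric} of energy $h$ assigns to a Lipschitz path $\gamma$ the length
\[
\len_h(\gamma)=\int w(\gamma(s))\,\|\gamma'(s)\|\,ds,\qquad w=\sqrt{2(h-V)_+}.
\]
We write $\rho_h(x,y)$ for the infimum of the lengths of paths from $x$ to $y$, and $\kappa_h(x,y)$ for the corresponding curvature. The \emph{frozen metric} is $\sqrt d\,\|x-y\|$. We write $\kappa(x,y)$ for its curvature, and from now on $\kappa=\inf_{x\ne y}\kappa(x,y)$.
\end{defn}

\begin{rem}
Taking the positive part collapses $\{V\ge h\}$ to a point when $d\ge2$. This creates no shortcuts, because paths on the ellipsoid $\{V=h\}$ have length zero already, and it lets us work with the kernels $P_x$ without truncating them. The frozen metric arises from replacing $w$, which equals $\|p\|$ along a trajectory, by its typical value $\sqrt d$. This is how Lipschitz norms are computed in \cite[\S6]{HRS14}.
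\end{rem}

In the frozen metric the curvature can be written down exactly.

\begin{prop} \label{prop:frozen}
For all $x$, all $\eps>0$, and all unit vectors $u$,
\[
\kappa(x,x+\eps u)=1-\|Au\|\ge\tfrac12\|Su\|^2.
\]
In particular, $\kappa=1-\|A\|=1-\cos\theta$.
\end{prop}

\begin{proof}
Using the same momentum at both points puts the endpoints at Euclidean distance $\eps\|Au\|$. No coupling does better, since this is the distance between the means. Finally, $\|Au\|=(1-\|Su\|^2)^{1/2}\le1-\frac12\|Su\|^2$.
\end{proof}

Nearly the same lower bound holds in the Jacobi metric. The reason is that one step shortens tangent vectors by the factor just computed, while on average it barely increases the weight $w$.

\begin{lem} \label{lem:path}
There is $c_0>0$ with the following property. Let $1/d\le\eta\le c_0$, let $x$ be $\eta$-typical, and let $h\ge V(x)+d/4$. Then for every unit vector $u$ and every $0<\eps\le\eta\sqrt d$,
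\[
\kappa_h(x,x+\eps u)\ge\big(\tfrac12-O(\eta)\big)\|Su\|^2.
\]
\end{lem}

\begin{proof}
Let $y=x+\eps u$, and let $U$ be the Euclidean ball of radius $2\eps$ about $x$. Since $\|S\Lambda^{1/2}\|\le C/\sqrt d$, every $q\in U$ is $O(\eta)$-typical. Since $\|x\|=O(\sqrt d)$, we also have $V(q)-V(x)=O(\eta d)$. As $w(x)^2\ge d/2$, this gives
\begin{equation} \label{eq:flat}
w(q)=(1+O(\eta))\,w(x)\qquad(q\in U).
\end{equation}

Fix $q\in U$ and a unit vector $v$, and put $Y=D_q/w(q)^2$. Then
\[
\frac{w(Aq+Bp)^2}{w(q)^2}=(1+Y)_+\le(1+Y/2)^2.
\]
By Lemma~\ref{lem:energy}, $\EE Y=O(\eta/d)$ and $\EE Y^2=O(d^{-2})=O(\eta/d)$. Using $ab\le(a^2+b^2)/2$, we obtain
\begin{equation} \label{eq:point}
\frac{\EE\,w(Aq+Bp)\,\|Av\|}{w(q)}\le\frac{\EE(1+Y/2)^2+\|Av\|^2}{2}=1-\tfrac12\|Sv\|^2+O(\eta/d).
\end{equation}

Now let $\gamma:[0,\ell]\to\RR^d$ be a path from $x$ to $y$, with unit Euclidean speed, whose Jacobi length is at most that of the straight segment. By \eqref{eq:flat}, the segment has Jacobi length $(1+O(\eta))w(x)\eps$, whereas leaving $U$ costs at least $(2-O(\eta))w(x)\eps$. So for small $c_0$ the path stays in $U$, and $\ell=(1+O(\eta))\eps$.

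The path $A\gamma+Bp$ joins a point with law $P_x$ to a point with law $P_y$. Integrating \eqref{eq:point} along $\gamma$ therefore gives
\[
W_1(P_x,P_y)\le\EE\len_h(A\gamma+Bp)\le\big(1+O(\eta/d)\big)\len_h(\gamma)-\frac12\int_0^\ell w(\gamma)\,\|S\gamma'\|^2\,ds.
\]
By \eqref{eq:flat}, $w=(1+O(\eta))\len_h(\gamma)/\ell$ along $\gamma$. By Jensen's inequality,
\[
\frac1\ell\int_0^\ell\|S\gamma'\|^2\,ds\ge\frac{\|S(y-x)\|^2}{\ell^2}=(1+O(\eta))\|Su\|^2.
\]
Since $1/d=O(\|Su\|^2)$, we conclude that
\[
W_1(P_x,P_y)\le\Big(1-\big(\tfrac12-O(\eta)\big)\|Su\|^2\Big)\len_h(\gamma).
\]
Take the infimum over $\gamma$.
\end{proof}

It remains to check that most points are typical and that $\|Su\|^2\approx\tau/d$ for most directions.

\begin{thm} \label{thm:curv}
Let $0<\delta<1/2$, let $x\sim\pi$, and let $u$ be uniform on the unit sphere. With probability at least $1-Ke^{-c\delta^2d}$, we have
\begin{equation} \label{eq:trace}
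\kappa_h(x,x+\eps u)\ge\Big(\frac12-\delta\Big)\frac{\Tr(\Lambda)}{d^2}
\end{equation}
for all $h\ge V(x)+d/4$ and all $0<\eps\le c\delta\sqrt d$. On the same event, and for the same $h$ and $\eps$, every unit vector $v$ satisfies
\begin{equation} \label{eq:uniform}
\kappa_h(x,x+\eps v)\ge\Big(\frac12-\delta\Big)\frac{v\tp\Lambda v}{d}\ge\Big(\frac12-\delta\Big)\frac\lambda d.
\end{equation}
Both bounds also hold in the frozen metric, for all $\eps>0$.
\end{thm}

\begin{proof}
Let $\eta=c_1\delta$, with $c_1$ small. We may assume $\eta\ge4\sqrt{C/d}$, since otherwise the claim is vacuous for large $K$. Write $x=\Lambda^{-1/2}z$ and $u=g/\|g\|$, where $z$ and $g$ are standard Gaussian vectors. The matrices $S$ and $I_d/\sqrt d$ have norm at most $\sqrt{C/d}$. By Corollary~\ref{cor:norm}, outside an event of probability at most $6e^{-\eta^2d/(8C)}$, the numbers
\[
\|Sz\|,\quad\|Sg\|,\quad\|g\|/\sqrt d\qquad\text{are within $\eta$ of}\qquad\sqrt\tau,\quad\sqrt\tau,\quad1,
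\]
respectively. Then $x$ is $\eta$-typical, and by \eqref{eq:norms},
\[
\|Su\|^2=(1+O(\eta))\frac\tau d=(1+O(\eta))\frac{\Tr(\Lambda)}{d^2},\qquad\|Sv\|^2=(1+O(\eta))\frac{v\tp\Lambda v}{d}.
\]
For $c_1$ small enough, Lemma~\ref{lem:path} and Proposition~\ref{prop:frozen} finish the proof.
\end{proof}

\begin{rem}
The choice $\delta=1/6$ gives \eqref{eq:oldcurv}, with exceptional probability $O(e^{-cd})$. The choice $\delta=d^{-1/4}$ keeps the original probability $O(e^{-c\sqrt d})$ and gives the constant $1/2-d^{-1/4}$. For $d\ge4$, our range of energies contains the window $|h-V(x)-d|<d^{3/4}$ used in \cite{HRS14}. By Corollary~\ref{cor:norm}, it also contains the energy $V(x)+\frac12\|p\|^2$ of an HMC step, except with probability $O(e^{-cd})$.
\end{rem}

\section{Concentration Inequalities} \label{sec:conc}

Let $f$ have Euclidean Lipschitz constant $L>0$, and let $\|f\|_{\Lip}=L/\sqrt d$ be its Lipschitz constant in the frozen metric. In \cite{HRS14} this is rounded up to $2L/\sqrt d$. Our upper bounds hold a fortiori with that convention.

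\begin{thm} \label{thm:conc}
For every starting point $x$ and all $T_0\ge0$, $T\ge1$, and $r>0$,
\[
\PP_x\big(|\widehat I-\EE_x\widehat I|\ge r\|f\|_{\Lip}\big)\le2\exp\Big(-\frac{\kappa^2Tr^2}{2d\|B\|^2}\Big)\le2\exp\Big(-\frac{\lambda^2Tr^2}{8d^2}\Big).
\]
\end{thm}

\begin{proof}
By \eqref{eq:step}, $x_k=Ax_{k-1}+Bp_k$. So the trajectory $\mathbf x=(x_1,\ldots,x_{T_0+T})$ is a function of the standard Gaussian vector $\mathbf p=(p_1,\ldots,p_{T_0+T})$. Suppose that $\mathbf p'$ produces $\mathbf x'$ from the same starting point. The triangle inequality in $\RR^{d(T_0+T)}$ gives
\[
\|\mathbf x-\mathbf x'\|\le\|A\|\,\|\mathbf x-\mathbf x'\|+\|B\|\,\|\mathbf p-\mathbf p'\|.
\]
Since $1-\|A\|=\kappa$, the map $\mathbf p\mapsto\mathbf x$ is $(\|B\|/\kappa)$-Lipschitz. The map $\mathbf x\mapsto\widehat I$ is $(L/\sqrt T)$-Lipschitz by the Cauchy--Schwarz inequality. Lemma~\ref{lem:gauss} now gives the first bound. For the second, note that $\kappa/\|B\|=\sqrt\lambda\tan(\theta/2)\ge\lambda/(2\sqrt d)$.
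\end{proof}

To compare this with \eqref{eq:oldconc}, recall from \cite{JO10,HRS14} that
\[
\mcV^2(\kappa,T)=\frac1{\kappa^2T}\Big(1+\frac{T_0}T\Big)\sup_x\frac{\sigma(x)^2}{n_x}.
\]
Here $\sigma(x)^2$ is the coarse diffusion constant and $n_x$ is the local dimension. By their definitions, the ratio $\sigma(x)^2/n_x$ is the supremum of the variances under $P_x$ of $1$-Lipschitz functions.

\begin{cor} \label{cor:conc}
For every $x$ and every $r>0$,
\[
\PP_x\big(|\widehat I-\EE_x\widehat I|\ge r\|f\|_{\Lip}\big)\le2e^{-r^2/(2\mcV^2(\kappa,T))}.
\]
If $\Tr(\Lambda)/d\le3\sqrt2\,\lambda$, then this probability is also at most
\begin{equation} \label{eq:traceconc}
2\exp\Big(-\frac{Tr^2\,\Tr(\Lambda)^2}{144\,d^4}\Big).
\end{equation}
\end{cor}

\begin{proof}
Linear functions show that $\sigma(x)^2/n_x\ge d\|B\|^2$, so $\mcV^2(\kappa,T)\ge d\|B\|^2/(\kappa^2T)$. This remains true with the approximate values $\sigma(x)^2=n_x=d$ of \cite{HRS14}, because $d\|B\|^2\le1$. The hypothesis of the second claim says exactly that $\Tr(\Lambda)^2/(144d^4)\le\lambda^2/(8d^2)$.
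\end{proof}

\begin{rem}
The bias is controlled by running a stationary chain with the same momenta. The distance between the two chains is multiplied by at most $1-\kappa$ at each step, so
\[
|\EE_x\widehat I-I|\le\frac{L(1-\kappa)^{T_0+1}}{\kappa T}\big(\|x\|^2+\Tr(\Lambda^{-1})\big)^{1/2}.
\]
\end{rem}

\section{Examples} \label{sec:examples}

\subsection{Weakly Dependent Coordinates}
The numerical example of \cite{HRS14} has $d=100$, covariance $(\Lambda^{-1})_{ij}=e^{-|i-j|^2}$, starting point $0$, and $f(q)=q_1$. Here $\EE_0\widehat I=I=0$. The off-diagonal entries in each row of the covariance sum to less than $0.78$, so we may take $C=5$, and $\lambda\ge1/1.78$. Theorem~\ref{thm:conc} with $r=1/2$ gives
\[
\PP_0\big(|\widehat I-I|\ge0.05\big)\le2\exp(-9.8\times10^{-7}\,T),
\]
which is below $0.01$ once $T\ge5.5\times10^6$. The running time reported in \cite{HRS14} is about $10^8$, and that figure disregards the exceptional term.

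\subsection{A Slow Direction}
We now justify the two corrections announced in \S\ref{sec:intro}. In the frozen metric, Proposition~\ref{prop:frozen} already shows that the curvature along the slowest eigenvector is at most $\lambda/(2d)$. The Jacobi metric does no better.

\begin{prop} \label{prop:slow}
Let $u$ be a unit vector with $\Lambda u=\lambda u$. Let $x$ be $d^{-1/4}$-typical with $|\langle u,x\rangle|\le1$, and let $h\ge V(x)+d/4$. Then
\[
\limsup_{\eps\downarrow0}\kappa_h(x,x+\eps u)\le\frac\lambda{2d}+O(d^{-5/4}).
\]
\end{prop}

\begin{proof}
We bound $W_1$ from below with a test function. Put $Y(q)=2(V(x)-V(q))/w(x)^2$, so that $w^2/w(x)^2=(1+Y)_+$. Let $\chi(s)=(1+s/2-s^2)_+$. On the support of $\chi$ we have $s>-4/5$ and
\[
\chi(s)^2=1+s+s^2(s^2-s-7/4)\le1+s.
\]
Let $\psi(s)$ be the point of $[-d^{-1/4},d^{-1/4}]$ nearest to $s$, and set
\[
\phi(q)=\psi\big(\langle u,q-Ax\rangle\big)\,\chi(Y(q)).
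\]

On the support of $\chi(Y)$ we have $V(q)\le V(x)+w(x)^2=O(w(x)^2)$, and hence $\|\nabla Y\|=2\|\Lambda q\|/w(x)^2=O(d^{-1/2})$. On the slab $|\langle u,q-Ax\rangle|\le d^{-1/4}$, we have $\partial_uY=-2\lambda\langle u,q\rangle/w(x)^2=O(1/d)$. Off the slab, $\psi'$ vanishes. Expanding the square of $\nabla\phi=\psi'\chi(Y)\,u+\psi\chi'(Y)\nabla Y$, we find that
\[
\|\nabla\phi\|^2\le\chi(Y)^2+O(d^{-5/4})\le\big(1+O(d^{-5/4})\big)\frac{w^2}{w(x)^2}
\]
almost everywhere on the support of $\chi(Y)$, where $1+Y\ge1/5$. Elsewhere $\nabla\phi=0$. Since $w$ is continuous, $w(x)\phi$ is $(1+O(d^{-5/4}))$-Lipschitz for $\rho_h$.

Let $x'=Ax+Bp$. Then $x'+\eps u\cos\theta$ has law $P_{x+\eps u}$, and $\rho_h(x,x+\eps u)\le(1+o(1))w(x)\eps$ as $\eps\downarrow0$. As $\phi$ is Lipschitz and $x'$ has a density, dominated convergence gives
\[
\liminf_{\eps\downarrow0}\frac{W_1(P_x,P_{x+\eps u})}{\rho_h(x,x+\eps u)}\ge\frac{\cos\theta\;\EE\,\partial_u\phi(x')}{1+O(d^{-5/4})}.
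\]
The point $x'$ lies in the slab except with probability at most $2e^{-\sqrt d/2}$. In the slab $\partial_u\phi=\chi(Y)+O(d^{-5/4})$, and outside it both $\partial_u\phi$ and $\chi(Y)$ are $O(1)$. Since $Y(x')=D_x/w(x)^2$, Lemma~\ref{lem:energy} gives
\[
\EE\,\partial_u\phi(x')\ge1+\tfrac12\EE Y(x')-\EE Y(x')^2-O(d^{-5/4})\ge1-O(d^{-5/4}).
\]
Finally, $\cos\theta\ge1-\lambda/(2d)$.
\end{proof}

\begin{ex}
Let $\Lambda=\diag(1,10,\ldots,10)$, let $d\to\infty$, and let $Z\sim\mcN(0,1)$. By Corollary~\ref{cor:norm}, a point $x\sim\pi$ satisfies the hypotheses of Proposition~\ref{prop:slow} with probability tending to $\PP(|Z|\le1)>2/3$. At such points the curvature between sufficiently close neighbors along the first axis is $(1+o(1))/(2d)$, by that proposition and \eqref{eq:uniform}. The right side of \eqref{eq:oldcurv} is asymptotic to $10/(3d)$. So \eqref{eq:oldcurv} cannot hold for all directions, and the constant $1/2$ in \eqref{eq:uniform} is optimal.

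Now take $f(q)=q_1$, $x_0=0$, $T_0=0$, and $T=d^2$. Solving the recursion shows that $\widehat I$ is a centered Gaussian variable with variance
\[
\frac{\|B\|^2}{\kappa^2T^2}\sum_{j=1}^T\big(1-(1-\kappa)^j\big)^2=\frac{\|B\|^2}{\kappa^2T}\Big(1+O\Big(\frac1{\kappa T}\Big)\Big)\sim\frac4d.
\]
Even with the more generous convention $\|f\|_{\Lip}=2/\sqrt d$, for each fixed $r$ we get
\[
\PP_0\big(|\widehat I|\ge2r/\sqrt d\big)\longrightarrow\PP(|Z|\ge r).
\]
On the other hand, \eqref{eq:traceconc} tends to $2e^{-100r^2/144}$, and the exceptional term in \eqref{eq:oldconc} tends to $0$. The threshold on $r$ in \cite{HRS14} is of order $\sqrt d$, so every fixed $r$ is admissible. Since $100/144>1/2$, the bound \eqref{eq:traceconc} fails for large fixed $r$, with or without the exceptional term. For the same event, Theorem~\ref{thm:conc} gives $2e^{-r^2/2}$, so its constant $8$ cannot be lowered.
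\end{ex}

\section{Conclusions and Open Problems} \label{sec:conclusion}

At typical points of a Gaussian target, the positive curvature of HMC in the Jacobi metric comes from the linear contraction $A$, and the conformal factor contributes only lower order terms. The trace of $\Lambda$ describes the contraction in a typical direction, while the smallest eigenvalue governs the error for the worst observable. Two questions seem natural.

\begin{itemize}
\item Lemma~\ref{lem:path} uses only the contraction of tangent vectors and two moments of the change in potential energy. Does \eqref{eq:trace} extend to strongly log-concave targets, with an average of the Hessian of $V$ in place of $\Lambda$?
\item Curvature sampled in random directions is proposed in \cite{HRS14} as a convergence diagnostic. The last example shows that random directions can miss a slow one. Is there a comparably cheap diagnostic that provably detects such directions for non-Gaussian targets?
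\end{itemize}

\end{document}
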